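# What Gaussian Process Attributions Converge to in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler, Feng and Djurić (2024) derived the exact posterior distribution of integrated gradients attributions in Gaussian process regression (GPR). We ask whether a GPR model that has learned to predict a function also reports that function's attributions. With $D$ independent features and $N\approx D^\kappa$ samples, $\kappa$ not an integer, we show that it does not, and we compute what it reports instead. For the squared exponential kernel and a multilinear regression function, the attribution of each interaction order is multiplied by an explicit constant that does not depend on the feature distribution or the noise level. The constant never equals one, its error alternates in sign as $\kappa$ grows, and it can be negative. For example, with linear data, squared length scales $D/3$ and $3<\kappa<5$, the prediction error vanishes while the attribution vector converges to $-1/2$ times the true one. For linear data we also find the limit under Matérn and rational quadratic kernels, where it is given by orthogonal polynomials and is again always wrong.

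**Keywords:** feature attribution, Gaussian processes, integrated gradients, high-dimensional asymptotics, kernel ridge regression

## 1 Introduction

Feature attributions describe a trained model, but they are often read as statements about the process that generated the data. A clinician who sees a negative attribution with a narrow error bar will conclude that the measurement lowers the outcome. This reading assumes that a model which predicts well has approximately the right attributions.

Gaussian process regression (GPR) is a good setting in which to test that assumption. Butler et al. (2024) showed that the integrated gradients (IG) attributions of a Gaussian process are Gaussian. They gave the mean and variance in closed form for the squared exponential kernel with automatic relevance determination (ARD-SE), so neither optimization nor quadrature introduces any error. Their motivating example is Bayesian linear regression, and their experiments include normalized features and the average input as the baseline.

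This suggests a question. Suppose the data really are linear, and the GPR model has enough samples to predict them almost perfectly. Does it return the linear attributions? We answer this question, and its analogue for functions with interactions, when the number of features is large.

### 1.1 Related Work

IG is due to Sundararajan et al. (2017). Seitz (2022) and Butler et al. (2024) applied it to Gaussian processes, and Chau et al. (2023) developed a counterpart for Shapley values. These works concern the computation of posterior attributions. In fixed dimension, kernel estimators can estimate derivatives consistently (Liu and Li, 2022), which suggests a positive answer to our question.

It is known that attributions depend on a model's behavior away from the data. Anders et al. (2020) exploit this to construct accurate models with prescribed explanations, and Bilodeau et al. (2024) prove impossibility results over rich model classes. Laberge et al. (2023) study the range of IG attributions over all kernel ridge models with small loss. These results show that misleading models exist. They do not identify the attributions of the model that training selects.

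The predictions of high-dimensional kernel regression are well understood. With $D^\kappa$ samples it learns, roughly, the polynomials of degree below $\kappa$ (Ghorbani et al., 2021; Donhauser et al., 2021; Mei et al., 2022). Misiakiewicz and Saeed (2024) and Zhou et al. (2026) give finer risk estimates. These theorems measure error under the data distribution, whereas our effect comes from terms that are negligible under that distribution. Canatar et al. (2021) treat shifted test distributions with the non-rigorous replica method. To our knowledge, the limits below have not been identified before.

### 1.2 Contributions

We determine the limit of the whole attribution vector for the ARD-SE kernel and any multilinear regression function (Theorem 1). For linear data, the limit is wrong at every non-integer exponent $\kappa$, and the credible interval of an important feature has coverage tending to zero (Corollary 1).

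We show that the failure persists for Matérn kernels and other Gaussian scale mixtures, and we compute the limit there as well (Theorem 2).

The main new tool is an inequality that bounds the attributions of a function by its size on the data and its kernel norm (Lemma 3).

## 2 The Attribution Recovery Problem

We observe $y_n=f(\mathbf x_n)+\varepsilon_n$ for $n=1,\dots,N$, with i.i.d. inputs in $\mathbb R^D$ and independent noise $\varepsilon_n\sim\mathcal N(0,\sigma^2)$. For a new input $\mathbf x$ and a baseline $\tilde{\mathbf x}$, let $\mathbf z_t=\tilde{\mathbf x}+t(\mathbf x-\tilde{\mathbf x})$. The IG attribution of a function $h$ is

$$attr_i(\mathbf x|h)=(x_i-\tilde x_i)\int_0^1\partial_ih(\mathbf z_t)\,dt .$$

We take $f$ to be multilinear, $f=\sum_T w_Tx_T$, where $x_T=\prod_{i\in T}x_i$. We write $f_d$ for the sum of its terms of degree $d$. For this class the right answer is not in dispute. With $\tilde{\mathbf x}=\mathbf 0$,

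$$attr_i(\mathbf x|f)=\sum_{T\ni i}\frac{w_Tx_T}{|T|},$$

which is also the Shapley value (Owen, 1972).

**Notation:** We write $\theta_i=\ell_i^{-2}$ for the inverse squared length scales. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|h\|_p$ means $\|h(\mathbf x)\|_p$. Constants $C$ may change between lines and do not depend on $D$. Inequalities are asserted for all sufficiently large $D$.

### 2.1 The High-Dimensional Regime

We let $D\to\infty$ under the following assumptions.

1. **Features.** The coordinates of an input are independent copies of a fixed symmetric variable $\xi$ with variance one, finite moments of all orders and infinite support. Gaussian and uniform features qualify.
2. **Hyperparameters.** We have $1/C\le D\theta_i\le C$. The sum $a=\sum_i\theta_i$, the prior variance $\sigma_0^2$ and the noise variance $\sigma^2$ are fixed and positive. The prior mean is zero.
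3. **Sample size.** $N=\lfloor D^\kappa\rfloor$ for a fixed non-integer $\kappa>1$. We let $\delta$ be the distance from $\kappa$ to the nearest integer.
4. **Signal.** The multilinear function $f$ may depend on $D$, and $\|f\|_4\le C$.
5. **Query.** The input $\mathbf x$ is a fresh draw. The baseline is either the population mean $\mathbf 0$ or another independent draw.

Assumption 2 is the usual scaling, under which the prior correlation between two typical inputs stays away from both zero and one.

### 2.2 Motivation: A Linear Data Model

Define the radial coordinate

$$U(\mathbf x)=\tfrac12\Big(a-\sum_i\theta_ix_i^2\Big)\le \frac a2 .$$

On the data, $U$ is of order $D^{-1/2}$. On the IG path it is close to

$$u(t)=\mathbb E\,U(\mathbf z_t)=\begin{cases}a(1-t^2)/2&\text{for the mean baseline,}\\ a\,t(1-t)&\text{for a random baseline.}\end{cases}$$

The following heuristic explains our results. The ARD-SE model builds functions as $e^{U}$ times a power series. To fit $x_1$, it needs the series $x_1e^{-U}$. If it can only learn the terms of degree at most $2J+1$, it returns $x_1\Psi_J(U)$, where

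$$\Psi_J(u)=e^u\sum_{j=0}^J\frac{(-u)^j}{j!}=1+\int_0^u\frac{(-s)^Je^s}{J!}\,ds. \tag{1}$$

This factor is nearly one on the data, but not along the path. We therefore introduce the weighted attribution

$$attr_i^\Psi(\mathbf x|h)=(x_i-\tilde x_i)\int_0^1\Psi(u(t))\,\partial_ih(\mathbf z_t)\,dt .$$

## 3 Gaussian Process Regression in High Dimension

We consider prior covariances $\sigma_0^2k$ with

$$k(\mathbf x,\mathbf x')=\int\exp\Big(-\frac s2\sum_i\theta_i(x_i-x_i')^2\Big)\mu(ds), \tag{2}$$

where $\mu$ is a fixed probability measure on $(0,\infty)$ with finite mean. The ARD-SE kernel corresponds to a point mass at $1$. The lemmas of this section are proved in Appendix A.

### 3.1 The Posterior Mean

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $k_{\mathbf x}=k(\mathbf x,\cdot)$ and $\tau=\sigma^2/\sigma_0^2$. Define

$$\Sigma=\mathbb E\,k_{\mathbf x}\otimes k_{\mathbf x},\qquad S=\sum_nk_{\mathbf x_n}\otimes k_{\mathbf x_n},\qquad R=(S+\tau)^{-1}.$$

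The posterior mean is $\hat F=R\sum_ny_nk_{\mathbf x_n}$. It minimizes $\sum_n(y_n-h(\mathbf x_n))^2+\tau\|h\|_{\mathcal H}^2$. We write $\hat g=R\sum_ng(\mathbf x_n)k_{\mathbf x_n}$ for the noise-free fit to a function $g$, so that $\mathbb E\hat F=\mathbb E\hat f$.

The reproducing property gives $|\partial_ih|^2\le\theta_i\|h\|_{\mathcal H}^2\int s\,d\mu$. Hence there is a $\rho_i\in\mathcal H$, depending on $\mathbf x$ and $\tilde{\mathbf x}$, with

$$attr_i(\mathbf x|h)=\langle\rho_i,h\rangle_{\mathcal H},\qquad\|\rho_i\|^2_{\mathcal H}\le C(x_i-\tilde x_i)^2/D. \tag{3}$$

By Corollary 1 of Butler et al. (2024), the posterior attribution is Gaussian with mean $attr_i(\mathbf x|\hat F)$. Its variance is at most the prior variance $\sigma_0^2\|\rho_i\|_{\mathcal H}^2$.

Our first lemma is essentially the bias bound of Mourtada and Rosasco (2022).

**Lemma 1 (Noise-free fits).** *Let $g\in L^2$, $h\in\mathcal H$ and $\mathcal E=\|g-h\|_2^2+\tau\|h\|_{\mathcal H}^2/N$. Then*

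$$\mathbb E\|\hat g\|_{\mathcal H}^2\le N\mathcal E/\tau,\qquad\mathbb E\|\hat g-g\|_2^2\le(1+1/\tau)^2\mathcal E.$$

### 3.2 Radial Profiles

The next lemma describes the functions that arose in Section 2.2.

**Lemma 2 (Attributions of a radial profile).** *Fix $d,J\ge0$. Suppose that on $(-\infty,a/2]$ the function $\Psi$ has a bounded continuous derivative and $|\Psi(u)-1|\le C|u|^{J+1}$. Then $h=f_d\Psi(U)$ satisfies*

$$\|f_d-h\|_2^2\le CD^{-J-1},\qquad\mathbb E\sum_i\big(attr_i(\mathbf x|h)-attr_i^\Psi(\mathbf x|f_d)\big)^2\le C/D.$$

*These conditions hold for $\Psi=\Psi_J$. In that case, for the ARD-SE kernel, $\|h\|_{\mathcal H}^2\le CD^{d+J}$.*

### 3.3 From Predictions to Attributions

Define the seminorm $\mathcal A(h)^2=\mathbb E\sum_iattr_i(\mathbf x|h)^2$. Let $\mathcal H_d$ be the closed span of the functions in $\mathcal H$ that are odd in at least $d$ coordinates.

**Lemma 3 (Transfer inequality).** *For the ARD-SE kernel and fixed integers $d,J,m\ge0$, the following hold.*

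*(a) Every $h\in\mathcal H_d$ satisfies $\|h\|_2^2+\mathcal A(h)^2\le CD^{-d}\|h\|_{\mathcal H}^2$ and*

$$\mathcal A(h)^2\le C\big(D^J\|h\|_2^2+D^{-d-J-1}\|h\|_{\mathcal H}^2\big).$$

*(b) Every $h\in\mathcal H$ satisfies $\|h\|_4^2\le C(\|h\|_2^2+D^{-m}\|h\|_{\mathcal H}^2)$.*

*(c) Every eigenvalue $\lambda$ of $\Sigma$ satisfies $N\lambda\ge D^\delta/C$ or $N\lambda\le CD^{-\delta}$. The largest is at least $1/C$.*

Parts (b) and (c) play the roles of hypercontractivity and the spectral gap in Mei et al. (2022). They control the variation between data sets.

**Lemma 4 (Sampling fluctuations).** *For the ARD-SE kernel and every deterministic $g\in\mathcal H$,*

$$\operatorname{Var}\langle g,\hat F\rangle_{\mathcal H}\le CD^{-\delta/3}\|g\|_{\mathcal H}^2.$$

## 4 Limits of Attributions in GPR Models

We can now state the main theorem. Expectations are over the data and the query.

**Theorem 1 (GPR rescales each interaction order).** *Use the ARD-SE kernel and let $J_d=\lfloor(\kappa-d)/2\rfloor$. Then $\mathbb E\|\hat F-\sum_{d<\kappa}f_d\|_2^2\le CD^{-\delta/3}$, and*

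$$\mathbb E\sum_{i=1}^D\Big(attr_i(\mathbf x|\hat F)-\sum_{1\le d<\kappa}attr_i^{\Psi_{J_d}}(\mathbf x|f_d)\Big)^2\le CD^{-\delta/3}.$$

*For the mean baseline, $attr_i^{\Psi_J}(\mathbf x|f_d)=c_{d,J}(a)\,attr_i(\mathbf x|f_d)$, where*

$$c_{d,J}(a)=d\int_0^1t^{d-1}\,\Psi_J\Big(\frac{a(1-t^2)}2\Big)dt .$$

*Moreover, $(-1)^J(c_{d,J}(a)-1)>0$ for all $d\ge1$, $J\ge0$ and $a>0$.*

The proof is in Appendix A.6. Lemma 1 places the average fit near $f_d\Psi_{J_d}(U)$ in two norms, and Lemma 3 converts this into closeness of attributions. The statement about predictions is of the familiar kind discussed in Section 1.1. We include it for contrast, since its limit does not depend on $a$.

**Corollary 1 (Confident and wrong on linear data).** *In Theorem 1, let $f=\mathbf w^\top\mathbf x$ and $\tilde{\mathbf x}=\mathbf 0$. Put $J=\lfloor(\kappa-1)/2\rfloor$ and $c=c_{1,J}(a)$. Then $\mathbb E\|\hat F-f\|_2^2\to0$, while*

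$$\mathbb E\sum_i\big(attr_i(\mathbf x|\hat F)-c\,w_ix_i\big)^2\to0,\qquad\frac{(a/2)^{J+1}}{(J+2)!}\le|c-1|\le e^{a/2}\frac{(a/2)^{J+1}}{(J+1)!}.$$

*Suppose also that $\Pr(\xi=0)=0$ and that $|w_1|$ is bounded away from zero. Then a central credible interval of any fixed level for the first attribution contains $w_1x_1$ with probability tending to zero. If $c<0$, the posterior probability of the wrong sign tends to one in probability.*

Any exponent $\kappa>1$ in our regime therefore suffices to predict a linear function. To bring the limiting relative error of its attributions below $\epsilon$, the required exponent is

$$\kappa=(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0).$$

### 4.1 Matérn and Rational Quadratic Kernels

One might blame the analyticity of the ARD-SE kernel. However, rougher kernels fail too. Matérn kernels of smoothness greater than one and rational quadratic kernels have the form (2), with $\mu$ an inverse gamma law and a gamma law, respectively.

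Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\nu(ds)=se^{-as}\mu(ds)$, and define

$$P(s)=\sum_{j=0}^Jp_j(0)p_j(s),\qquad\Psi_J^\mu(u)=\int P(s)e^{su}\,\nu(ds).$$

**Theorem 2 (Scale mixtures are also inconsistent).** *Let $f=\mathbf w^\top\mathbf x$ and $J=\lfloor\kappa\rfloor-1$. Suppose that $\mu$ has at least $J+1$ support points in $(0,\infty)$. Then*

$$\max_i\ \mathbb E\big(attr_i(\mathbf x|\hat F)-c\,w_i(x_i-\tilde x_i)\big)^2\to0,\qquad c=\int_0^1\Psi^\mu_J(u(t))\,dt,$$

*and $(-1)^J(c-1)>0$.*

The proof is in Appendix B. The error now changes sign at every integer exponent, instead of every second one. For the Matérn-3/2 kernel with the mean baseline and $1<\kappa<2$, the factor is

$$c=\int_0^1\exp\big(\sqrt{6a}-\sqrt{3a(1+t^2)}\big)\,dt.$$

### 4.2 Comments on Other Modeling Choices

#### 4.2.1 Random Baselines

Drawing the baseline from the data distribution is a common way to avoid an unrealistic reference point (Sturmfels et al., 2020). For linear $f$, the substitution $t=(1+s)/2$ in Theorem 1 gives the factor $c_{1,J}(a/2)$. A random baseline thus only halves the effective value of $a$. By Jensen's inequality, the same factor applies after averaging over baselines.

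#### 4.2.2 Shapley Values

If $g=\sum_Tg_T$ is the Hoeffding decomposition, the marginal Shapley value of feature $i$ is $\sum_{T\ni i}g_T/|T|$. By orthogonality, the sum of the mean squares of these values is at most $\|g\|_2^2$. Take $g=\hat F-f$ with $\deg f<\kappa$ in Theorem 1. It follows that the marginal Shapley values of the same posterior mean are consistent.

#### 4.2.3 Hyperparameters

Our results apply simultaneously to every point of a fixed finite grid of hyperparameter settings satisfying Assumption 2. They therefore cover any data-driven selection from that grid. They do not cover unconstrained marginal likelihood optimization, which may prune features or send $a$ to zero. This matters because $c_{d,J}(a)\to1$ as $a\to0$.

## 5 Examples

We evaluate the limits in Theorem 1 for the mean baseline. The numbers are computed from the formulas and are not simulation results.

### 5.1 Linear Data: More Samples Reverse the Sign

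Let $M_j=\int_0^1u^je^u\,dt$ with $u=a(1-t^2)/2$, so that $tu'=2u-a$. Integrating the derivatives of $te^u$ and $tue^u$ gives

$$2M_1=1+(a-1)M_0,\qquad2M_2=aM_0+(a-3)M_1.$$

Hence $c_{1,0}=M_0$, $\ c_{1,1}=\big((3-a)M_0-1\big)/2$ and $c_{1,2}=c_{1,1}+M_2/2$.

| $a$ | $1<\kappa<3$ | $3<\kappa<5$ | $5<\kappa<7$ |
|---|---|---|---|
| 1 | 1.41 | 0.91 | 1.01 |
| 2 | 2.03 | 0.52 | 1.15 |
| 3 | 2.97 | $-1/2$ | 1.73 |
| 4 | 4.42 | $-2.71$ | 3.49 |

At $a=3$, increasing $N$ from $D^{2.5}$ to $D^{3.5}$ reverses the attribution vector, whether $\mathbf w$ is sparse or dense.

The attributions still sum to $\hat F(\mathbf x)-\hat F(\mathbf 0)$. For $f=x_1$, symmetry and Lemma 4 give $\hat F(\mathbf 0)\to0$, so this sum tends to $x_1$. With $a=3$ and $3<\kappa<5$, the only relevant feature receives $-x_1/2$, and the irrelevant features together receive $3x_1/2$.

### 5.2 Interactions: The Ranking Changes

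The distortion cannot be removed by rescaling the attribution vector. Take the common default kernel $\exp(-\|\mathbf x-\mathbf x'\|^2/D)$, for which $a=2$, and let $3<\kappa<4$. Main effects are multiplied by $c_{1,1}\approx0.52$, and pairwise interactions by $c_{2,0}=e-1\approx1.72$.

For $f=x_1+x_2x_3$ and inputs whose first three coordinates are near one, the true attributions are near $(1,\ 0.5,\ 0.5)$. The limiting GPR attributions are near $(0.52,\ 0.86,\ 0.86)$, so the most important of the three features is ranked last.

## 6 Conclusion

In high dimension, the IG path runs through a region where the GPR posterior mean is determined by radial extrapolation. We computed the effect of this extrapolation on the attributions exactly. It does not affect the limiting prediction error, it can reverse signs and rankings, and the error bars of important features do not reflect it. Integer exponents, dependent features and freely optimized length scales remain open. Our bounds are asymptotic and do not say how large $D$ must be for the limits to be accurate.

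## Appendix A. Proofs

We first record two elementary inequalities. We then prove the four lemmas, followed by Theorem 1 and its corollary. Inner products are those of $\mathcal H$.

### A.1 Two Elementary Inequalities

These are the ingredients of the standard proof of Bonami's lemma (O'Donnell, 2014, Chapters 9 and 10). First,

$$\|X\|_4^2\le(\mathbb EX)^2+4\|X-\mathbb EX\|_4^2. \tag{4}$$

Indeed, with $b=|\mathbb EX|$ and $s=\|X-\mathbb EX\|_4$, we have $\mathbb EX^4\le b^4+6b^2s^2+4bs^3+s^4\le(b^2+4s^2)^2$.

Second, let $p\in\{2,4\}$, and let the families $(X_{i,n})_n$ be independent across $i$. Suppose $\|\sum_nb_nX_{i,n}\|_p^2\le\sum_n\omega_{i,n}b_n^2$ for each $i$ and all finite sequences $(b_n)$. Then

$$\Big\|\sum_\alpha b_\alpha\prod_iX_{i,\alpha_i}\Big\|_p^2\le\sum_\alpha b_\alpha^2\prod_i\omega_{i,\alpha_i}. \tag{5}$$

To see this, write the sum as $\sum_nX_{1,n}G_n$ and condition on the $G_n$. Its squared norm is at most $\|\sum_n\omega_{1,n}G_n^2\|_{p/2}\le\sum_n\omega_{1,n}\|G_n\|_p^2$. Induction gives (5).

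Applying (4) and (5) to the families $(1,z_{t,i})$ gives, for fixed $d$,

$$\Big\|\sum_{|T|\le d}b_T(\mathbf z_t)_T\Big\|_4^2\le C\sum_Tb_T^2. \tag{6}$$

### A.2 Proof of Lemma 1

Let a prime on $S$, $R$ or $\hat F$ denote omission of the last observation. Put $r=y_N-\hat F'(\mathbf x_N)$ and $\gamma=1+\langle k_{\mathbf x_N},R'k_{\mathbf x_N}\rangle\in[1,1+1/\tau]$. The Sherman–Morrison identity gives

$$R'k_{\mathbf x_N}=\gamma Rk_{\mathbf x_N},\qquad\hat F-\hat F'=rRk_{\mathbf x_N},\qquad r=\gamma\big(y_N-\hat F(\mathbf x_N)\big). \tag{7}$$

These identities hold for arbitrary responses.

Comparing the ridge objective at $\hat g$ and at $h$ yields

$$\mathbb E\Big[\sum_n(g-\hat g)(\mathbf x_n)^2+\tau\|\hat g\|_{\mathcal H}^2\Big]\le N\mathcal E,$$

which proves the first claim. Now apply the same comparison with $N+1$ observations. By exchangeability, the last training residual has mean square at most $\mathcal E$. Its leave-one-out residual has mean square $\mathbb E\|\hat g-g\|_2^2$, so (7) proves the second claim. ∎

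### A.3 Proof of Lemma 2

The variable $U(\mathbf z_t)-u(t)$ is a sum of $D$ independent centered terms, each with $L^p$ norm $O(1/D)$. The Marcinkiewicz–Zygmund inequality gives $\|U(\mathbf z_t)-u(t)\|_p\le C_pD^{-1/2}$. Since $\sum_Tw_T^2=\|f\|_2^2\le C$, inequality (6) gives

$$\|f_d(\mathbf z_t)\|_4^2+\sum_i\|\partial_if_d(\mathbf z_t)\|_4^2\le C.$$

Taking $t=1$, where $u(1)=0$, we obtain $\|f_d-h\|_2^2\le C\|f_d\|_4^2\|U^{J+1}\|_4^2\le CD^{-J-1}$.

Next, $\partial_ih=\Psi(U)\partial_if_d-\theta_ix_i\Psi'(U)f_d$. Since $\Psi'$ is bounded, the attribution error is at most

$$C\int_0^1\mathbb E\sum_i(x_i-\tilde x_i)^2\Big[(U(\mathbf z_t)-u(t))^2\,\partial_if_d(\mathbf z_t)^2+\theta_i^2z_{t,i}^2f_d(\mathbf z_t)^2\Big]dt.$$

By Hölder's inequality and the bounds above, this is at most $C/D$.

The conditions on $\Psi_J$ follow from (1). For the norm bound, put $Q=\sum_i\theta_ix_i^2$. The functions $\sqrt{\theta^\beta/\beta!}\,\mathbf x^\beta e^{-Q/2}$ form an orthonormal basis of the ARD-SE space (Steinwart et al., 2006). For a polynomial $p=\sum_\beta p_\beta\mathbf x^\beta$, we therefore have

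$$\|pe^{-Q/2}\|_{\mathcal H}^2=\|p\|_*^2:=\sum_\beta p_\beta^2\,\beta!\,\theta^{-\beta}.$$

In particular $\|f_d\|_*^2\le CD^d$. If $\deg p\le n$, then $\|\theta_ix_i^2p\|_*\le(n+2)\|p\|_*$, and each monomial occurs in at most $n+2$ of the polynomials $x_i^2p$. Thus $\|Qp\|_*^2\le(n+2)^3D\|p\|_*^2$. Finally, $h$ is $e^{-Q/2}f_d$ times a fixed polynomial of degree $J$ in $Q$, so $\|h\|_{\mathcal H}^2\le CD^{d+J}$. ∎

### A.4 Proof of Lemma 3

The space $\mathcal H$ and the operator $\Sigma$ are tensor products over the coordinates. We first study one coordinate, with parameter $\theta$ of order $1/D$. Increasing $m$ only strengthens (b), so we assume $m\ge\max(2,\kappa,d+2J+1)$.

**Step 1: the spectrum in one coordinate.** We use the orthonormal basis $B_n=\sqrt{\theta^n/n!}\,x^ne^{-\theta x^2/2}$ and the reproducing bound

$$\sup|g^{(n)}|\le C_n\theta^{n/2}\|g\|_{\mathcal H}. \tag{8}$$

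The operator $\Sigma$ has trace one, satisfies $\langle g,\Sigma g\rangle=\|g\|_2^2$, and commutes with reflection. Choose an orthonormal eigenbasis $(\varphi_n)$ of $\mathcal H$ consisting of even and odd functions. Let $\lambda_n\ge0$ be the eigenvalues, with $\lambda_0$ the largest.

Since $\lambda_0\ge\|B_0\|_2^2\ge1-\theta$, every other eigenvalue is at most $\theta$. An odd unit vector has $\|g\|_2^2\le C\theta$ by (8), so $\varphi_0$ is even. The other even eigenvalues sum to at most

$$\sum_{n\ge2}\|B_n\|_2^2\le\mathbb E(\theta\xi^2)^2/2\le CD^{-2}.$$

For fixed $n$, the $(n+1)$-th largest eigenvalue lies between $D^{-n}/C$ and $CD^{-n}$. Both bounds follow from the min-max principle. For the upper bound, a function with $g^{(j)}(0)=0$ for all $j<n$ has $\|g\|_2^2\le C\theta^n\|g\|_{\mathcal H}^2$, by (8). For the lower bound, take $g=pe^{-\theta x^2/2}$ with $\deg p\le n$, and let $|p|$ be the Euclidean norm of the coefficients. Then $\|g\|^2_{\mathcal H}\le C\theta^{-n}|p|^2$. Since $\xi$ has infinite support, $\|g\|_2^2\ge\mathbb E[p(\xi)^2e^{-\xi^2}]\ge|p|^2/C$.

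**Step 2: inequalities in one coordinate.** Put $[g]^2=\|g\|_2^2+D^{-m}\|g\|_{\mathcal H}^2$. Uniformly in $t$,

$$\|g(z_t)\|_4+\|(x-\tilde x)g'(z_t)\|_2\le C[g]. \tag{9}$$

To prove this, let $p$ be the Taylor polynomial of $g$ of degree $m$ at zero. By (8) and the moment assumption, $g-p$ contributes at most $CD^{-m/2}\|g\|_{\mathcal H}$ to the left side, and $\|p\|_2\le C[g]$. Infinite support gives $|p|\le C\|p\|_2$, which bounds the contribution of $p$.

Now write $h=h_0\varphi_0+g$ with $g\perp\varphi_0$, and split $g=g_{\rm ev}+g_{\rm od}$ into its even and odd parts. We claim that

$$\|h\|_4^2\le(1+C/D)h_0^2+C[g]^2, \tag{10}$$

$$\|h(z_t)\|_2^2\le(1+1/D)h_0^2+CD[g_{\rm ev}]^2+C[g_{\rm od}]^2, \tag{11}$$

$$\|(x-\tilde x)h'(z_t)\|_2^2\le CD^{-2}h_0^2+C[g]^2. \tag{12}$$

We have $|\varphi_0|\le1$. Evenness and (8) give $|\varphi_0'(z)|\le C|z|/D$, which together with (9) proves (12).

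Since $z_t$ is symmetric, the even and odd parts of $h(z_t)$ are orthogonal. Applying $(b+b')^2\le(1+1/D)b^2+(1+D)b'^2$ to the even part, and then (9), proves (11).

For (10), choose the sign of $\varphi_0$ so that $\varphi_0(0)\ge0$. From $\|\varphi_0-\varphi_0(0)\|_4\le C/D$ and $\|\varphi_0\|_2^2\ge1-\theta$ we get $\|1-\varphi_0\|_4\le C/D$. The eigenvectors are also orthogonal in $L^2$, so $|\mathbb Eg|=|\mathbb E[g(1-\varphi_0)]|\le C[g]/D$. Consequently,

$$|\mathbb Eh|\le|h_0|+C[g]/D,\qquad\|h-\mathbb Eh\|_4\le2\|h-h_0\|_4\le C|h_0|/D+C[g].$$

Inequality (4) now gives (10).

**Step 3: all coordinates.** The products $\varphi_\alpha=\prod_i\varphi_{i,\alpha_i}$ form an orthonormal eigenbasis, with eigenvalues $\lambda_\alpha=\prod_i\lambda_{i,\alpha_i}$. The largest is at least $\prod_i(1-\theta_i)\ge1/C$. Let $\mathrm{od}(\alpha)$ count the odd factors, and let $\mathrm{ev}(\alpha)$ count the even factors with $\alpha_i\ne0$. Write $n(\alpha)$ for their sum. The space $\mathcal H_d$ is spanned by the $\varphi_\alpha$ with $\mathrm{od}(\alpha)\ge d$.

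If $n(\alpha)\ge m$, or some factor is not among the $m$ largest in its coordinate, then $\lambda_\alpha\le CD^{-m}$. Otherwise Step 1 shows that $\lambda_\alpha$ is within a constant factor of an integer power of $D$. This proves (c).

The right sides of (10)–(12) are diagonal in the eigenbasis, so (5) applies. For a sufficiently large constant $C_1$, put

$$\omega_\alpha=\prod_{i:\alpha_i\ne0}C_1(\lambda_{i,\alpha_i}+D^{-m}).$$

Then $h=\sum_\alpha h_\alpha\varphi_\alpha$ satisfies

$$\|h\|_4^2\le C\sum_\alpha\omega_\alpha h_\alpha^2,\qquad\mathcal A(h)^2\le C\sum_\alpha D^{\mathrm{ev}(\alpha)}\omega_\alpha h_\alpha^2. \tag{13}$$

The first bound uses (10) in each coordinate, together with $(1+C/D)^D\le e^C$. For the second, Jensen's inequality gives

$$\mathcal A(h)^2\le\int_0^1\sum_i\|(x_i-\tilde x_i)\partial_ih(\mathbf z_t)\|_2^2\,dt.$$

In the $i$-th term, use (12) in coordinate $i$ and (11) in the others. Summing over $i$ produces a factor of at most $n(\alpha)+C/D\le C2^{n(\alpha)}$, which is absorbed into $C_1$. Both bounds extend from finite sums by continuity.

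Each factor of $\omega_\alpha$ is at most $C/D$, and each even factor is at most $C/D^2$. It follows that

$$D^{\mathrm{ev}(\alpha)}\omega_\alpha\le(C/D)^{n(\alpha)},\qquad\omega_\alpha\le C(\lambda_\alpha+D^{-m}). \tag{14}$$

For the second inequality, use the first when $n(\alpha)\ge m$. Otherwise expand the product and use $\prod_{i:\alpha_i=0}\lambda_{i,0}\ge1/C$. Part (b) follows from (13) and (14).

Finally, let $\mathrm{od}(\alpha)\ge d$. Both $\lambda_\alpha$ and $D^{\mathrm{ev}(\alpha)}\omega_\alpha$ are at most $CD^{-d}$, which gives the first claim in (a). By (14),

$$D^{\mathrm{ev}(\alpha)}\omega_\alpha\le\begin{cases}CD^J(\lambda_\alpha+D^{-m})&\text{if }\mathrm{ev}(\alpha)\le J,\\ CD^{-d-J-1}&\text{if }\mathrm{ev}(\alpha)>J.\end{cases}$$

Since $m\ge d+2J+1$, the second claim follows. ∎

### A.5 Proof of Lemma 4

Let $\|g\|_{\mathcal H}=1$ and $L=\log^2D$. We use the notation of (7).

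**Step 1: a good event.** We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_j$ be independent centered symmetric matrices with $\|Y_j\|\le\beta$ and $\sum_j\mathbb EY_j^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+\beta/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_jY_j\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\beta t/3}\Big).$$

Take $M=(N-1)\Sigma+L$ and $Y_j=M^{-1/2}(\Sigma-k_{\mathbf x_j}\otimes k_{\mathbf x_j})M^{-1/2}$ for $j<N$. We may use $\beta=1/L$ and $V=L^{-1}(N-1)\Sigma M^{-1}$. Here $1/(2L)\le\|V\|\le1/L$ and $\operatorname{tr}V\le N/L^2$.

Apply the inequality with $t=1/2$ on increasing finite spans of eigenvectors of $\Sigma$ containing the top one, and pass to the limit. We obtain $(N-1)\Sigma\preceq2S'+L$ on an event $\mathcal G$ with $\Pr(\mathcal G^c)\le CNe^{-L/10}$. This probability is smaller than every power of $1/D$. The event depends only on the first $N-1$ inputs, and on it

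$$N\Sigma+\tau\preceq CL(S'+\tau)\preceq CL(S+\tau). \tag{15}$$

**Step 2: the influence of one observation.** Put $b=\langle g,Rk_{\mathbf x_N}\rangle$. By exchangeability, $N\mathbb Eb^2=\mathbb E\langle g,RSRg\rangle$. Split $g=g_++g_-$ according to the large and small eigenvalues in Lemma 3(c). Since $RSR\preceq R$ and $RSR\preceq S/\tau^2$,

$$N\mathbb Eb^2\le2\mathbb E\langle g_+,Rg_+\rangle+2\tau^{-2}\langle g_-,N\Sigma g_-\rangle\le CLD^{-\delta}.$$

Here we inverted (15) on $\mathcal G$ and used $\|R\|\le1/\tau$ elsewhere.

Let $X=N\|R'g\|_2^2$. By (7), $\mathbb EX\le CLD^{-\delta}$. By (15), $X\le CL$ on $\mathcal G$, and always $X\le N/\tau^2$. Hence $\mathbb EX^2\le CL^2D^{-\delta}$. We also have $|b|\le|(R'g)(\mathbf x_N)|$, with $\mathbf x_N$ independent of $R'g$. Lemma 3(b) with $m\ge\kappa+1$ therefore gives

$$N^2\,\mathbb Eb^4\le C\,\mathbb E(X+1/D)^2\le CL^2D^{-\delta}.$$

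**Step 3: the residual.** Let $Z=N^{-1}\sum_{n<N}y_n^2$, so that $\mathbb EZ^2\le C$. The identity $\langle\hat F',(S'+\tau)\hat F'\rangle=\sum_{n<N}y_n\hat F'(\mathbf x_n)$ and the Cauchy–Schwarz inequality give

$$\langle\hat F',(S'+\tau)\hat F'\rangle\le NZ.$$

Thus $\|\hat F'\|_{\mathcal H}^2\le NZ/\tau$ always, and $\|\hat F'\|_2^2\le CLZ$ on $\mathcal G$. The first bound gives $\mathbb Er^4\le CN^2$. The two bounds and Lemma 3(b) give $\mathbb E[r^4\mathbf 1_{\mathcal G}]\le CL^2$.

**Step 4: the variance.** By the Efron–Stein inequality, (7) and $|b|\le1/\tau$,

$$\operatorname{Var}\langle g,\hat F\rangle\le N\,\mathbb E[r^2b^2]\le CL^2D^{-\delta/2}+CN^2\Pr(\mathcal G^c)^{1/2}\le CD^{-\delta/3}.\qquad∎$$

### A.6 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Condition on the query, and apply Lemma 4 to $k_{\mathbf x}$ and to each $\rho_i$. By (3),

$$\mathbb E\|\hat F-\mathbb E\hat f\|_2^2+\mathbb E\,\mathcal A(\hat F-\mathbb E\hat f)^2\le CD^{-\delta/3}.$$

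It remains to study $\mathbb E\hat f$, which is linear in $f$.

The kernel and the input distribution are invariant under changing the sign of a coordinate. The map $g\mapsto\mathbb E\hat g$ therefore commutes with these reflections. In particular, the average fit to $x_T$ is odd in each coordinate of $T$, and $\mathbb E\hat f_d\in\mathcal H_d$.

Fix $0\le d<\kappa$ and put $J=J_d$, so that

$$d+2J+\delta\le\kappa\le d+2J+2-\delta.$$

Let $h=f_d\Psi_J(U)\in\mathcal H_d$ and $\Delta=\mathbb E\hat f_d-h$. Lemmas 1 and 2 and Jensen's inequality give

$$\|\Delta\|_2^2+\|\Delta\|_{\mathcal H}^2/N\le C\big(D^{-J-1}+D^{d+J}/N\big).$$

By Lemma 3(a),

$$\begin{aligned}\mathcal A(\Delta)^2&\le C\big(D^J+ND^{-d-J-1}\big)\big(D^{-J-1}+D^{d+J}/N\big)\\&=C\Big(\frac2D+\frac{D^{d+2J}}N+\frac N{D^{d+2J+2}}\Big)\le CD^{-\delta}.\end{aligned}$$

Lemma 2 identifies the attributions of $h$ up to a squared error of $C/D$. The same estimates give $\|\mathbb E\hat f_d-f_d\|_2^2\le CD^{-\delta}$.

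For the remainder $g=\sum_{d>\kappa}f_d$, Lemma 1 with $h=0$ gives $\|\mathbb E\hat g\|_{\mathcal H}^2\le CN$. Since $\mathbb E\hat g\in\mathcal H_{\lceil\kappa\rceil}$, Lemma 3(a) gives

$$\|\mathbb E\hat g\|_2^2+\mathcal A(\mathbb E\hat g)^2\le CND^{-\lceil\kappa\rceil}\le CD^{-\delta}.$$

Adding these finitely many contributions proves both error bounds.

When $\tilde{\mathbf x}=\mathbf 0$, we have $\partial_if_d(t\mathbf x)=t^{d-1}\partial_if_d(\mathbf x)$, which gives the formula for $c_{d,J}$. By (1), $(-1)^J(\Psi_J(u)-1)>0$ for $u>0$, which gives the sign. ∎

**Proof of Corollary 1.** The limits are special cases of Theorem 1. By (1), for $0\le u\le a/2$ the quantity $|\Psi_J(u)-1|$ lies between $u^{J+1}/(J+1)!$ and $e^{a/2}$ times that value. The bounds on $|c-1|$ follow because

$$\frac1{J+2}\le\int_0^1(1-t^2)^{J+1}dt\le1.$$

By (3), the posterior standard deviation of the first attribution tends to zero in probability. Its mean differs from $w_1x_1$ by $(c-1)w_1x_1+o_P(1)$. Since $c\ne1$ and $x_1\neq0$ almost surely, the last two claims follow. ∎

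## Appendix B. Derivation for Scale Mixtures

We prove Theorem 2 by showing that the noise-free fit and the proposed limit are both close to a third function. Put $W=\sum_iw_i^2/\theta_i\le CD$ and $\Psi=\Psi_J^\mu$. By construction, $\int Pp\,d\nu=p(0)$ for every polynomial $p$ of degree at most $J$. In particular, $\int P^2d\nu=P(0)$.

**Step 1: the candidate.** We have $\Psi(0)=1$ and $\Psi^{(j)}(0)=0$ for $1\le j\le J$. Every derivative of $\Psi$ is bounded on $(-\infty,a/2]$, because of the factor $e^{-as}$ in $\nu$. So Lemma 2 applies to $h=f\Psi(U)$.

With $Q=\sum_i\theta_ix_i^2$, write $h=\int h_s\,\mu(ds)$, where $h_s=P(s)se^{-as/2}fe^{-sQ/2}$. In the ARD-SE space with parameters $s\theta_i$, the squared norm of $h_s$ is $WP(s)^2se^{-as}$. For any finite set of points $\mathbf t_j$ and coefficients $b_j$, the Cauchy–Schwarz inequality in that space and then in $L^2(\mu)$ gives

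$$\Big(\sum_jb_jh(\mathbf t_j)\Big)^2\le WP(0)\sum_{j,l}b_jb_lk(\mathbf t_j,\mathbf t_l).$$

Thus $h\in\mathcal H$ and $\|h\|_{\mathcal H}^2\le WP(0)$. Since $J+1<\kappa<J+2$, Lemmas 1 and 2 give

$$\mathbb E\|\hat f\|_{\mathcal H}^2\le WP(0)+o(D),\qquad\mathbb E\|\hat f-f\|_2^2+\|h-f\|_2^2=o(D^{-J}). \tag{16}$$

**Step 2: a test function.** Let $\chi(x)=(x^2-1)/\operatorname{Var}(\xi^2)$, so that $\mathbb E\chi(\xi)=0$ and $\mathbb E[\xi^2\chi(\xi)]=1$. Define

$$q_v(\mathbf x)=\sum_i\frac{w_i}{\theta_i}x_i\prod_{j\ne i}\big(1+v\chi(x_j)\big),\qquad q=P\Big(-\frac2a\partial_v\Big)q_v\Big|_{v=0}.$$

The functions $x_i\prod_{j\in T}\chi(x_j)$ with $i\notin T$ are orthogonal, and only those with $|T|\le J$ occur in $q$. Hence $\|q\|_2^2\le CD^{J+2}$. Also $\mathbb E[q_vf]=W$ for every $v$, so $\mathbb E[qf]=WP(0)$.

Let $\zeta=\mathbb E[q(\mathbf x)k_{\mathbf x}]$, so that $\langle\zeta,g\rangle=\mathbb E[qg]$ for $g\in\mathcal H$. By (16) and the Cauchy–Schwarz inequality,

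$$\mathbb E\langle\zeta,\hat f\rangle=WP(0)+o(D),\qquad\langle\zeta,h\rangle=WP(0)+o(D). \tag{17}$$

**Step 3: the norm of $\zeta$.** Let $\xi'$ be an independent copy of $\xi$. For $\epsilon\ge0$, put

$$G(\epsilon)=\mathbb E\big[\xi\xi'e^{-\epsilon(\xi-\xi')^2/2}\big],\qquad H_{v,v'}(\epsilon)=\mathbb E\big[(1+v\chi(\xi))(1+v'\chi(\xi'))e^{-\epsilon(\xi-\xi')^2/2}\big].$$

For independent inputs $\mathbf x,\mathbf x'$, symmetry removes the cross terms and gives

$$\mathbb E\big[q_v(\mathbf x)q_{v'}(\mathbf x')k(\mathbf x,\mathbf x')\big]=\sum_i\frac{w_i^2}{\theta_i}\int\frac{G(s\theta_i)}{\theta_i}\prod_{j\ne i}H_{v,v'}(s\theta_j)\,\mu(ds). \tag{18}$$

Taylor expansion gives $|G(\epsilon)|\le C\epsilon$ and, for bounded complex $v,v'$,

$$G(\epsilon)=\epsilon+O(\epsilon^2),\qquad H_{v,v'}(\epsilon)=1-\tfrac\epsilon2(2+v+v')+O(\epsilon^2).$$

For $|v|,|v'|\le v_0<1$ and all $\epsilon\ge0$, we also have

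$$0\le H_{0,0}(\epsilon)\le1-\min(\epsilon,1)/C,\qquad|H_{v,v'}(\epsilon)-H_{0,0}(\epsilon)|\le Cv_0\min(\epsilon,1).$$

The second bound uses $\mathbb E\chi(\xi)=0$. For a small fixed $v_0$, it follows that $|H_{v,v'}|\le1$, so each integrand in (18) is dominated by $Cs$.

By dominated convergence, each integral in (18) tends to $\int e^{-as(v+v')/2}\nu(ds)$, uniformly in $i$ and in $|v|,|v'|\le v_0$. By Cauchy's integral formula, the derivatives at the origin converge as well. Applying $P(-\frac2a\partial_v)P(-\frac2a\partial_{v'})$ to (18) gives

$$\|\zeta\|_{\mathcal H}^2=W\Big(\int P^2d\nu+o(1)\Big)=WP(0)+o(D). \tag{19}$$

**Step 4: convergence.** Expand the squares $\|\hat f-\zeta\|_{\mathcal H}^2$ and $\|h-\zeta\|_{\mathcal H}^2$. Step 1, (17) and (19) show that both have expectation $o(D)$. Thus $\mathbb E\|\hat f-h\|_{\mathcal H}^2=o(D)$, and (3) gives

$$\max_i\mathbb E\,attr_i(\mathbf x|\hat f-h)^2\to0.$$

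Given all inputs, the noise contribution $attr_i(\mathbf x|\hat F-\hat f)$ is centered with variance $\sigma^2\langle\rho_i,RSR\rho_i\rangle\le C\|\rho_i\|_{\mathcal H}^2$. Its mean square is therefore $O(1/D)$. Since $attr_i^\Psi(\mathbf x|f)=c\,w_i(x_i-\tilde x_i)$, Lemma 2 gives the stated limit.

**Step 5: the sign.** Fix $0<u\le a/2$. The function $s\mapsto e^{us}$ lies in $L^2(\nu)$ because $\mu$ has finite mean. Let $\pi$ be its orthogonal projection onto polynomials of degree at most $J$. Then $\Psi(u)=\pi(0)$.

The residual $e^{us}-\pi(s)$ has at least $J+1$ distinct positive zeros. Suppose it had at most $J$. Multiply it by $\prod_j(s-s_j)$, taken over the positive zeros at which it changes sign. The product has constant sign on $(0,\infty)$ and vanishes at no more than $J$ points there. Its $\nu$-integral is zero by orthogonality, which contradicts the assumption on the support.

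So $\pi$ interpolates $e^{us}$ at positive nodes $s_0,\dots,s_J$. The Lagrange remainder formula at $s=0$ gives, for some $s_*\ge0$,

$$1-\Psi(u)=\frac{u^{J+1}e^{us_*}}{(J+1)!}\prod_{j=0}^J(-s_j).$$

Hence $(-1)^J(\Psi(u)-1)>0$. Since $0<u(t)\le a/2$ for $0<t<1$, integrating over $t$ completes the proof. ∎

## References

Anders, C. J., Pasliev, P., Dombrowski, A.-K., Müller, K.-R., and Kessel, P. (2020). Fairwashing explanations with off-manifold detergent. *ICML*.

Bilodeau, B., Jaques, N., Koh, P. W., and Kim, B. (2024). Impossibility theorems for feature attribution. *PNAS*, 121.

Butler, K., Feng, G., and Djurić, P. M. (2024). Explainable learning with Gaussian processes. arXiv:2403.07072.

Canatar, A., Bordelon, B., and Pehlevan, C. (2021). Out-of-distribution generalization in kernel regression. arXiv:2106.02261.

Chau, S. L., Muandet, K., and Sejdinovic, D. (2023). Explaining the uncertain: Stochastic Shapley values for Gaussian process models. arXiv:2305.15167.

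Donhauser, K., Wu, M., and Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49.

Laberge, G., Pequignot, Y., Mathieu, A., Khomh, F., and Marchand, M. (2023). Partial order in chaos: Consensus on feature attributions in the Rashomon set. *JMLR*, 24.

Liu, Z., and Li, M. (2022). Optimal plug-in Gaussian processes for modeling derivatives. arXiv:2210.11626.

Mei, S., Misiakiewicz, T., and Montanari, A. (2022). Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59.

Misiakiewicz, T., and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

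Mourtada, J., and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18.

Seitz, S. (2022). Gradient-based explanations for Gaussian process regression and classification models. arXiv:2205.12797.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52.

Sturmfels, P., Lundberg, S., and Lee, S.-I. (2020). Visualizing the impact of feature attribution baselines. *Distill*, 5.

Sundararajan, M., Taly, A., and Yan, Q. (2017). Axiomatic attribution for deep networks. *ICML*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

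Zhou, Y., Li, Y., Cheng, Y., and Lin, Q. (2026). Large dimensional kernel ridge regression: Extending to product kernels. arXiv:2605.14524.
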